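# A Sharp Rényi Threshold for the Consistency of Gaussian Process Surrogate Posteriors with Noisy Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Fisher proved that a Gaussian process (GP) surrogate posterior $p_n$, trained on noisy linear observations, approaches the exact posterior $p_*$ in the sense that $\mathrm{KL}[p_n\|p_*]\to0$. We determine how far this extends to Rényi divergences in the opposite direction, which control rare events and importance weights. For a black box in the kernel's Hilbert space, non-adaptive queries covering the domain, and scalar sensors of bounded norm, we prove consistency below an explicit order $\alpha_*$.

This order cannot be raised. Take any rapidly decaying stationary kernel and any prior with a polynomial tail, and simulate function values at draws from the prior with a specified noise level. Then every divergence of order above $\alpha_*$ grows as an explicit multiple of $\log n$. With the usual variance-inflated likelihood, $\alpha_*$ always exceeds 2. With the plug-in likelihood, the $\chi^2$-divergence can grow polynomially in $n$. We also give sharp moment conditions for unbounded sensors.

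## 1 Introduction

A GP surrogate replaces an expensive black box $f_*$ in a likelihood, and so replaces the exact posterior $p_*$ by an approximation $p_n$. Chen and Fisher [1] justify this for noisy simulators, general linear sensors and noncompact parameter spaces. For sensors of bounded norm, they show $\mathrm{KL}[p_n\|p_*]\xrightarrow{p}0$.

That guarantee, like the Hellinger bounds of [2, 3], allows $p_n$ to understate a small probability by an arbitrarily large factor. Such errors are controlled by the Rényi divergence $\mathrm R_\alpha[p_*\|p_n]$ with $\alpha>1$. Indeed, Hölder's inequality gives, for every event $A$,

$$\int_A p_*\le\Big(e^{\mathrm R_\alpha[p_*\|p_n]}\int_A p_n\Big)^{1-1/\alpha}.$$

Order 2 is of particular interest. The quantity $\chi^2=e^{\mathrm R_2}-1$ is the variance of the weights $p_*/p_n$, and it governs the cost of correcting the surrogate by importance sampling [4].

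Our main result locates the order at which consistency stops. For the surrogate of [1] it is

$$\alpha_*=1+\frac{(1+\sqrt{1+c}\,)^2}{\gamma_0\,c},$$

where $c$ bounds the prior signal-to-noise ratio of a scalar sensor and $\gamma_0\in[0,1]$ is a tail exponent of the prior. Under the hypotheses of [1], every order below $\alpha_*$ is consistent. Whenever $\gamma_0>0$, every order above it fails in a standard example that uses only function values.

The failure comes from isolated simulations in the tail of the prior. At each of them the GP partly trusts a single noisy output. Their number grows with the budget, and the largest noise value among them can outweigh the small prior mass nearby.

**Notation** The kernel $k$ is continuous and positive definite on $\mathcal X\subset\mathbb R^d$. Its reproducing kernel Hilbert space (RKHS) $H$ is separable, and we identify $H^*$ with $H$. We write $\mathrm N(\cdot;\mu,\Sigma)$ for the Gaussian density and

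$$\mathrm R_\alpha[p\|q]=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad \mathrm R_1=\mathrm{KL}.$$

This divergence is nondecreasing in $\alpha$ [5]. Constants $C$ may change between lines and do not depend on $n$ or $\theta$.

## 2 Essential problem formulation

We begin with a single scalar measurement. Section 4 treats offsets, several black boxes and several sensors.

**Exact model** The parameter $\theta\in\Theta$ has prior $P$ with density $p$. We measure $y=L_\theta(f_*)+\xi$, where $f_*\in H$ and $\theta\mapsto L_\theta\in H^*$ is measurable. Units are chosen so that $\xi\sim\mathcal N(0,1)$. The observed value $y$ is held fixed.

**Approximate model** The dataset $D_n$ consists of finitely many outputs $\bar y_{nj}=\lambda_{nj}(f_*)+\epsilon_{nj}$ with $\lambda_{nj}\in H^*$. The errors are independent $\mathcal N(0,\sigma_{nj}^2)$ with $0<\sigma_{nj}\le C_1$. The queries are deterministic, or random and independent of the errors. Under the prior $f\sim\mathcal{GP}(0,k)$, let $m_n(\theta)$ and $K_n(\theta)$ be the mean and variance of $L_\theta(f)$ given $D_n$.

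**Posterior consistency problem** For a fixed inflation factor $\beta\ge0$, we compare

$$\begin{aligned}
&\text{Exact:}&&p_*=p\,l_*/Z,&&l_*(\theta)=\mathrm N(y;L_\theta(f_*),1),\\
&\text{Approx:}&&p_n=p\,l_n/Z_n,&&l_n(\theta)=\mathrm N(y;m_n(\theta),1+\beta K_n(\theta)).
\end{aligned}$$

The surrogate of [1] has $\beta=1$, and the plug-in surrogate has $\beta=0$. We ask for which $\alpha$ we have $\mathrm R_\alpha[p_*\|p_n]\xrightarrow{p}0$, where the probability refers to the simulations.

## 3 Results

We first state the assumptions and an estimate for the simulation noise, from which the two main theorems follow. Proofs are in Appendix C.

**Assumption 3.1.** *In every ball centered in $\mathcal X$, the number of function-value queries in $D_n$ tends to infinity (almost surely, if the queries are random).*

**Assumption 3.2.** *There is $c>0$ such that $\|L_\theta\|^2\le c$ for all $\theta$.*

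Both follow from the hypotheses of the KL result in [1].

Call $\gamma\in(0,1]$ *admissible* if, for every $\delta>0$, there is a countable measurable partition $\{Q_i\}$ of $\Theta$ with

$$\sup_{\theta,\theta'\in Q_i}\|L_\theta-L_{\theta'}\|\le\delta\ \text{ for all } i,\qquad\sum_iP(Q_i)^\gamma<\infty.$$

We call the supremum the *sensor diameter* of $Q_i$. By separability, $\gamma=1$ is admissible. The *tail exponent* $\gamma_0$ is the infimum of the admissible values. It is zero if $\{L_\theta\}$ is precompact.

Define

$$\kappa(\beta,t)=\frac{ct}{(1+t)(1+t+\beta c)},\qquad
\kappa(\beta)=\max_{t\ge0}\kappa(\beta,t)=\frac{c}{(1+\sqrt{1+\beta c}\,)^2}.$$

The maximum is attained at $t=w:=\sqrt{1+\beta c}$, because $(1+t)(t+w^2)=t(1+w)^2+(t-w)^2$.

Our lower bounds hold in the following setting.

**Assumption 3.3 (stationary example).** *We have $\mathcal X=\Theta=\mathbb R^d$ and $L_\theta(f)=f(\theta)$. The kernel is $k(x-x')$, with $k(0)=c$ and $|k(x)|=O(|x|^{-j})$ for every $j$. The prior has $p>0$ and $\gamma_0>0$. The dataset $D_n$ contains the values at $n$ independent draws $X_1,\dots,X_n$ from $P$, each with noise variance $\sigma^2$.*

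For the squared exponential kernel, and for Matérn kernels with $\nu>1$, this example almost surely satisfies every assumption of [1].

In the example, let $F(x)$ count the unit lattice cubes of prior mass at least $x$. Call the prior *regular* if $\log F(x)/\log(1/x)\to\gamma_0$ as $x\to0$. By Lemma C.3 below:

- A density $p\asymp(1+|\theta|)^{-d-a}$ with $a>0$ is regular, with $\gamma_0=d/(d+a)$.
- A density $p\asymp(2+|\theta|)^{-d}\log^{-2}(2+|\theta|)$ is regular, with $\gamma_0=1$.

Let $z_n(\theta)$ be $m_n(\theta)$ minus its expectation given the queries. For $q>0$, put

$$I_n(q,\beta)=\int\exp\Big(\frac{q\,z_n(\theta)^2}{2(1+\beta K_n(\theta))}\Big)\,\mathrm dP(\theta)\ \ge1.$$

**Proposition 3.1.** *(a) Under Assumption 3.2, if $q\gamma_0\kappa(\beta)<1$ then $I_n(q,\beta)=O_p(1)$.*

*(b) Under Assumption 3.3 there is an infinite set $\mathbb S\subset\mathbb N$, depending only on $k$ and $P$, along which*

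$$q\gamma_0\kappa(\beta,c/\sigma^2)-1-o_p(1)\le\frac{\log I_n(q,\beta)}{\log n}\le\big(q\gamma_0\kappa(\beta)-1\big)_++o_p(1).$$

*For a regular prior one may take $\mathbb S=\mathbb N$.*

Set

$$\alpha_*=1+\frac1{\gamma_0\kappa(\beta)}=1+\frac{(1+\sqrt{1+\beta c}\,)^2}{\gamma_0\,c},$$

with $\alpha_*=\infty$ if $\gamma_0=0$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $f_*\in H$ and $y$,*

$$\mathrm R_\alpha[p_*\|p_n]\xrightarrow{p}0\quad\text{for }1\le\alpha<\alpha_*,\qquad
\mathrm R_\alpha[p_n\|p_*]\xrightarrow{p}0\quad\text{for }1\le\alpha<\infty.$$

**Theorem 3.2.** *Under Assumption 3.3 with $\sigma^2=c/\sqrt{1+\beta c}$, for every $f_*\in H$, every $y$ and every finite $\alpha\ge\alpha_*$,*

$$\frac{\mathrm R_\alpha[p_*\|p_n]}{\log n}\xrightarrow{p}\frac1{\alpha_*-1}-\frac1{\alpha-1}\qquad\text{along }\mathbb S.$$

*For any other $\sigma^2>0$, we have $\mathrm R_\alpha[p_*\|p_n]\xrightarrow{p}\infty$ along $\mathbb S$ whenever $(\alpha-1)\gamma_0\kappa(\beta,c/\sigma^2)>1$.*

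The threshold is therefore attained for each kernel, prior and black box in the stationary example.

The theorems also show what variance inflation achieves. We always have $\alpha_*>1+\beta$, so the surrogate of [1] is $\chi^2$-consistent under Assumptions 3.1 and 3.2. No smaller factor has this property: if $\beta<1$, $\gamma_0=1$ and $c>4/(1-\beta)^2$, then $\alpha_*<2$. For $\beta=1$, no order above 2 works in all models, since $\alpha_*\to2$ as $c\to\infty$ with $\gamma_0=1$.

For a concrete case, take a Cauchy prior on $\mathbb R$, a squared exponential kernel, and $c=\sigma^2=24$. The inflated surrogate has $\alpha_*=4$, so the variance of its importance weights tends to zero. On the same data the plug-in surrogate has $\alpha_*=4/3$, and that variance is $n^{2+o_p(1)}$.

## 4 Extended model

The extended model of [1] lets coordinates of the parameter enter the measurement directly. This changes the threshold. Suppose $y=\tau+L_\theta(f_*)+\xi$, where $\tau\in\mathbb R$ is an unknown offset, and let $p_*$ and $p_n$ be the joint posteriors of $(\theta,\tau)$. We compute $\gamma_0$ from the marginal prior $P$ of $\theta$. Let $\alpha_\dagger$ be the unique root in $(1,\infty)$ of

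$$\gamma_0\,\alpha(\alpha-1)\,\kappa(\alpha\beta)=1,$$

with $\alpha_\dagger=\infty$ if $\gamma_0=0$. For $\gamma_0>0$ we have $1+\beta/\gamma_0<\alpha_\dagger<\alpha_*$ (Appendix B).

**Theorem 4.1.** *Fix $f_*\in H$ and $y$ in the offset model.*

*(a) Under Assumptions 3.1 and 3.2, $\mathrm R_\alpha[p_*\|p_n]\xrightarrow{p}0$ for $1\le\alpha<\alpha_\dagger$.*

*(b) Let $\alpha>\alpha_\dagger$, and let Assumption 3.3 hold with $\sigma^2=c/\sqrt{1+\alpha\beta c}$. Suppose $\tau$ is a priori independent of $\theta$, with density at least $e^{-C(1+|\tau|)}$. Then, along $\mathbb S$,*

$$\frac{\mathrm R_\alpha[p_*\|p_n]}{\log n}\xrightarrow{p}\gamma_0\,\alpha\,\kappa(\alpha\beta)-\frac1{\alpha-1}>0.$$

Orders up to 2 survive much more generally. Write the full extended model as $y=V^T\theta+L_\theta f_*+\xi\in\mathbb R^N$, where $H$ is now the direct sum of the component RKHSs (Appendix B). We impose no uniform bound on the operators $L_\theta:H\to\mathbb R^N$. Put

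$$G(\theta)=\det(I+L_\theta L_\theta^*)^{1/2}.$$

**Theorem 4.2.** *Let $\beta=1$ and $f_*\in H$. For (b) and (c), let each component's data satisfy Assumption 3.1.*

*(a) For all queries and all $y$ and $\theta$, $\ \mathbb E[l_*(\theta)/l_n(\theta)]\le e^{\|f_*\|^2/2}G(\theta)$.*

*(b) Let $1\le\alpha\le2$. Then $\mathrm R_\alpha[p_*\|p_n]\xrightarrow{p}0$ provided that*

$$\int G^{\alpha-1}\,\mathrm dP<\infty\quad(\alpha>1),\qquad\int\log G\,\mathrm dP<\infty\quad(\alpha=1).$$

*Conversely, if the condition fails, $V=0$ and $f_*=0$, then the divergence is infinite for every $n$.*

*(c) If $\int\|L_\theta\|\,\mathrm dP<\infty$, then $\mathrm{KL}[p_n\|p_*]\xrightarrow{p}0$. The condition is necessary in the unknown-gain model $y=\theta f_*(x_0)+\xi$ with $f_*(x_0)\ne0$.*

Part (c) replaces the uniform sensor bound in the KL statement of [1, Theorem 4.1] by a first moment. It also removes the fourth-moment assumption on $\theta$.

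## 5 Some comments on the result

Some cases remain open. At $\alpha=\alpha_*$ we show only that the divergence in the stationary example is $o_p(\log n)$. Theorem 3.2 attains $\alpha_*$ at the least favorable simulator noise. For other noise levels, or other sensor families, the true threshold may be higher. We do not treat adaptive queries or estimated hyperparameters.

The closest work is [1], from which we take the model and the split of the GP mean into bias and noise. Stuart and Teckentrup [2], Helin et al. [3] and Teckentrup [6] prove Hellinger bounds for both the plug-in and the marginal surrogate. Theorems 3.1 and 3.2 give a sense in which one of these is consistent and the other is not. Alsup and Peherstorfer [7] bound a $\chi^2$-divergence for deterministic surrogates, assuming a sub-Gaussian target and a pointwise error bound. Our threshold arises from simulator noise and heavy tails. Roberts, Dietze and Huggins [8] compare ways of propagating surrogate uncertainty for a given surrogate. To our knowledge, no earlier work identifies a critical Rényi order for GP surrogate posteriors.

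Several ingredients are borrowed. Summability of powers of prior masses over fine partitions is a standard device in Bayesian consistency, due to Walker [9]. The competition between the number of sites and the largest noise value is that of Derrida's random energy model [10]. Peruggia [11] used related Gaussian integrals to decide when case-deletion importance weights have finite variance.

## A Background on GP regression with linear functionals

We condition on the queries unless stated otherwise, and often drop the index $n$. Put

$$T=\sum_j\sigma_j^{-2}\lambda_j\otimes\lambda_j,\qquad B=(I+T)^{-1},\qquad\zeta=B\sum_j\sigma_j^{-2}\epsilon_j\lambda_j.$$

By the standard GP formulae, the posterior mean function is $f_*-Bf_*+\zeta$. The posterior variance of $L(f)$ is

$$K_L=\langle L,BL\rangle=\min_a\Big\{\Big\|L-\sum_ja_j\lambda_j\Big\|^2+\sum_ja_j^2\sigma_j^2\Big\}.\tag{1}$$

The vector $\zeta$ is centered Gaussian with covariance $BTB=B-B^2$. This operator is bounded above by each of $I$, $B$ and $T$.

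For a scalar or vector sensor $L_\theta$, write

$$K=L_\theta BL_\theta^*,\qquad\tilde K=L_\theta B^2L_\theta^*,\qquad b=L_\theta Bf_*,\qquad z=L_\theta\zeta.$$

The prediction error is $e=L_\theta f_*-m_n(\theta)=b-z$, where $z\sim\mathcal N(0,K-\tilde K)$. Since $bb^T\preceq\|f_*\|^2\tilde K$ and $\tilde K\preceq K$,

$$\mathbb E\,ee^T\preceq(1+\|f_*\|^2)K.\tag{2}$$

We also use the following Gaussian integral. If $x\sim\mathcal N(\mu,\Sigma)$ and $S-\Sigma\succ0$, then

$$\mathbb E\,e^{x^TS^{-1}x/2}=\Big(\frac{\det S}{\det(S-\Sigma)}\Big)^{1/2}e^{\mu^T(S-\Sigma)^{-1}\mu/2}.\tag{3}$$

## B Extended model details

In [1, Section 4] the measurement is $y=V^T\theta+W^Tu+\xi$, where $u$ lists linear functionals of several black boxes with independent GP priors. Let $H$ be the direct sum of their RKHSs and $f_*$ the tuple of black boxes. Define $L_\theta f_*=W^Tu$. Appendix A then applies with $B$ block diagonal, and

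$$l_*(\theta)=\mathrm N(y;V^T\theta+L_\theta f_*,I),\qquad l_n(\theta)=\mathrm N(y;V^T\theta+m_n(\theta),I+\beta K).$$

The offset model is a special case.

For $\alpha_\dagger$, observe that

$$\alpha\kappa(\alpha\beta)=\frac{c}{\big(\alpha^{-1/2}+\sqrt{1/\alpha+\beta c}\,\big)^2}$$

is strictly increasing in $\alpha$, equals $\kappa(\beta)$ at $\alpha=1$, and is less than $1/\beta$. This gives the uniqueness of $\alpha_\dagger$ and the bounds stated in Section 4.

## C Proofs

Let $r=y-V^T\theta-L_\theta f_*$, with $V=0$ in the model of Section 2. The likelihood ratio is

$$\rho_n=\frac{l_*}{l_n}=\det(I+\beta K)^{1/2}\exp\Big(\tfrac12(r+e)^T(I+\beta K)^{-1}(r+e)-\tfrac12|r|^2\Big).\tag{4}$$

For $\alpha>1$, put $W_n(\alpha)=\int p_*\rho_n^{\alpha-1}$. Then

$$\mathrm R_\alpha[p_*\|p_n]=\frac{\log W_n(\alpha)}{\alpha-1}+\log\frac{Z_n}Z.\tag{5}$$

We begin with three lemmas. The first part of Lemma C.1 is essentially in [1], and we include a short proof.

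**Lemma C.1.** *Under Assumption 3.1, for each $\theta$ we have $K\to0$, $\mathbb E|e|^2\to0$ and $\rho_n\xrightarrow{p}1$. Also $Z_n\xrightarrow{p}Z$. If $W_n(\alpha')=O_p(1)$, then $\mathrm R_\alpha[p_*\|p_n]\xrightarrow{p}0$ for $1\le\alpha<\alpha'$.*

*Proof.* Let $L=k(\cdot,x)$. Choose a ball around $x$ on which $\|k(\cdot,x')-L\|\le\delta$. Averaging its $\ell$ value queries in (1) gives $K_L\le\delta^2+C_1^2/\ell$. Hence $K_L\to0$.

Such functionals span a dense subspace, and $K_L^{1/2}$ is a seminorm bounded by $\|L\|$. So $K_L\to0$ for every $L$. Equations (2) and (4) give the remaining pointwise claims. Since $l_n\le1$, dominated convergence gives $\mathbb E|Z_n-Z|\to0$.

For $1<\alpha<\alpha'$ and $A\ge1$,

$$|W_n(\alpha)-1|\le\int p_*|\rho_n^{\alpha-1}-1|\,\mathbf 1\{\rho_n\le A\}+A^{\alpha-\alpha'}W_n(\alpha').$$

The first term tends to zero in mean. Letting $A\to\infty$ shows $W_n(\alpha)\xrightarrow{p}1$, and (5) applies. The case $\alpha=1$ follows by monotonicity. ■

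Write $U_\theta=z(\theta)/\sqrt{1+\beta K(\theta)}$, so that $I_n(q,\beta)=\int e^{qU_\theta^2/2}\,\mathrm dP$.

**Lemma C.2.** *Let Assumption 3.2 hold, and let $0<\gamma\le1$ satisfy $q\gamma\kappa(\beta)<1$. There are $\delta_0>0$ and $C$, independent of the queries, such that every set $Q$ of sensor diameter at most $\delta_0$ satisfies*

$$\mathbb E\Big(\int_Qe^{qU_\theta^2/2}\,\mathrm dP\Big)^\gamma\le C\,P(Q)^\gamma.$$

*Proof.* Cauchy–Schwarz gives $K^2\le c\tilde K$. If $K>0$, write $K=c/(1+t)$ with $t\ge0$. Then

$$\operatorname{Var}U_\theta\le\frac{K-K^2/c}{1+\beta K}=\kappa(\beta,t)\le\kappa(\beta).\tag{6}$$

If $K=0$, the variance is zero.

Next, $|K(\theta)-K(\theta')|\le2\sqrt c\,\|L_\theta-L_{\theta'}\|$. Hence $L\mapsto L/\sqrt{1+\beta K_L}$ is $(1+\beta c)$-Lipschitz on the sensor family. Fix $\theta_0\in Q$. For $\theta\in Q$, the increment $\Delta_\theta=U_\theta-U_{\theta_0}$ then has variance at most $(1+\beta c)^2\delta_0^2$.

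Choose conjugate exponents $a,a'>1$ with $a^2q\gamma\kappa(\beta)<1$. We have $U_\theta^2\le aU_{\theta_0}^2+a'\Delta_\theta^2$. Assume $P(Q)>0$, and let $P_Q$ be $P$ conditioned on $Q$. Hölder's inequality, the bound $\gamma\le1$ and Jensen's inequality give

$$\mathbb E\Big(\int e^{qU_\theta^2/2}\,\mathrm dP_Q\Big)^\gamma\le\Big(\mathbb E\,e^{a^2q\gamma U_{\theta_0}^2/2}\Big)^{1/a}\Big(\int\mathbb E\,e^{a'^2q\Delta_\theta^2/2}\,\mathrm dP_Q\Big)^{1/a'}.$$

The first factor is bounded by (3) and (6). The second is bounded once $a'^2q(1+\beta c)^2\delta_0^2\le1/2$. ■

In the stationary example, *cube* means a unit lattice cube. For a cube $Q$, define

$$M(Q)=\int\sup_{\theta\in Q}|k(x-\theta)|\,\mathrm dP(x).$$

**Lemma C.3.** *In the stationary example:*

*(i) A value $\gamma\in(0,1]$ is admissible if and only if $\sum_QP(Q)^\gamma<\infty$, where the sum is over cubes. In that case $\sum_QM(Q)^\gamma<\infty$. This part does not require $\gamma_0>0$.*

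*(ii) There are an infinite set $\mathbb S$ and numbers $\eta_n\to0$ such that, for large $n\in\mathbb S$, at least $n^{\gamma_0}$ cubes satisfy*

$$P(Q)\ge n^{-1-\eta_n},\qquad nM(Q)\le\eta_n.\tag{7}$$

*For a regular prior one may take $\mathbb S=\mathbb N$.*

*Proof.* (i) We have $\|L_\theta-L_{\theta'}\|^2=2c-2k(\theta-\theta')$. Cutting every cube into the same finite number of small cells achieves any desired sensor diameter and preserves summability. Conversely, a set of sensor diameter at most $\sqrt c$ has uniformly bounded Euclidean diameter, so it meets a bounded number of cubes. Subadditivity of $x\mapsto x^\gamma$ then gives summability over cubes.

Let $\bar k(Q,Q')=\sup\{|k(x-\theta)|:\theta\in Q,\ x\in Q'\}$. Subadditivity and the rapid decay of $k$ give

$$\sum_QM(Q)^\gamma\le\sum_{Q'}P(Q')^\gamma\sum_Q\bar k(Q,Q')^\gamma<\infty.$$

(ii) Fix $\eta>0$. Choose $0<\gamma_-<\gamma_0$ and an admissible $\gamma_+$ such that $(1+\eta)\gamma_->(1+\eta/2)\gamma_+$.

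We have $F(n^{-1-\eta})\ge n^{(1+\eta)\gamma_-}$ for infinitely many $n$. Otherwise $F(x)=O(x^{-\gamma_-})$, and every $\gamma\in(\gamma_-,1]$ would be admissible. For a regular prior the inequality holds for all large $n$.

By (i), at most $Cn^{(1+\eta/2)\gamma_+}$ cubes have $M(Q)>n^{-1-\eta/2}$. For large $n$ as above, discarding them leaves at least $n^{\gamma_0}$ cubes that satisfy (7) with $\eta$ in place of $\eta_n$. A diagonal argument with $\eta\to0$ completes the proof. ■

### C.1 Proof of Proposition 3.1

*Proof.* Overview: Step 1 proves (a). Step 2 proves the lower bound in (b), by finding many isolated simulations and selecting one with a large error. Step 3 proves the upper bound in (b).

**Step 1**

Choose an admissible $\gamma$ with $q\gamma\kappa(\beta)<1$, and a corresponding partition of sensor diameter at most $\delta_0$. Subadditivity and Lemma C.2 give

$$\mathbb E\,I_n(q,\beta)^\gamma\le C\sum_iP(Q_i)^\gamma<\infty,$$

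uniformly in $n$. This proves (a).

**Step 2a**

Fix a small $\delta>0$, and cut the cubes into equal cells of sensor diameter at most $\delta$. For $n\in\mathbb S$, select a cell of largest mass in each cube satisfying (7). Each selected cell has mass at least $n^{-1-o(1)}$. Their union $A_n$ therefore satisfies

$$\mu_n:=nP(A_n)\ge n^{\gamma_0-o(1)}.$$

Call an index $j$ *isolated* if $X_j\in A_n$ and $\sum_{i\ne j}|k(X_i-X_j)|\le\delta$.

In this step, probabilities refer to the draws $X_j$. The number of indices with $X_j\in A_n$ is binomial with mean $\mu_n\to\infty$. By (7) and Markov's inequality, the expected number of these that are not isolated is at most $\mu_n\eta_n/\delta=o(\mu_n)$. So, with probability tending to one, the set $J$ of isolated indices satisfies

$$|J|\ge\mu_n/4\ge n^{\gamma_0-o(1)}.\tag{8}$$

**Step 2b**

Condition on draws satisfying (8). The constants in this step and the next do not depend on $\delta$. Put $t=c/\sigma^2$, $k_j=k(\cdot-X_j)$ and $g_j=\epsilon_j/\sigma$. For $j\in J$,

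$$\|(T-t)k_j\|=\sigma^{-2}\Big\|\sum_{i\ne j}k(X_i-X_j)k_i\Big\|\le C\delta.$$

We also have $Bk_j-k_j/(1+t)=B(t-T)k_j/(1+t)$. Hence every $L$ with $\|L-k_j\|\le\delta$ satisfies $\|BL-k_j/(1+t)\|\le C\delta$. With $\omega=\sqrt{ct}/(1+t)$, it follows that

$$\begin{aligned}
K_L&=c/(1+t)+O(\delta),\\
\operatorname{Var}L(\zeta)&=K_L-\|BL\|^2=\omega^2+O(\delta),\\
\operatorname{Cov}(L(\zeta),g_j)&=\sigma^{-1}\langle BL,k_j\rangle=\omega+O(\delta).
\end{aligned}\tag{9}$$

In particular, $\operatorname{Var}(L(\zeta)-\omega g_j)\le C\delta$.

**Step 2c**

Let $Q_j$ be the selected cell containing $X_j$, and let $\bar z_j=\int z\,\mathrm dP_{Q_j}$. Step 2b applies to each $L_\theta$ with $\theta\in Q_j$. By convexity it also applies to their average, so $\operatorname{Var}(\bar z_j-\omega g_j)\le C\delta$.

The $g_j$ are independent standard Gaussians. With probability tending to one,

$$\max_{j\in J}|g_j|\ge(1-\delta)\sqrt{2\log|J|},\qquad\max_{j\in J}|\bar z_j-\omega g_j|\le C\sqrt{\delta\log|J|}.$$

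The second inequality is a union bound and needs no independence. Thus some $j\in J$ has $\bar z_j^2\ge2(\omega^2-C\sqrt\delta)\log|J|$.

Jensen's inequality and the first line of (9) give

$$I_n(q,\beta)\ge P(Q_j)\exp\Big(\frac{q\,\bar z_j^2}{2(1+\beta c/(1+t)+C\delta)}\Big).$$

Now $\omega^2/(1+\beta c/(1+t))=\kappa(\beta,t)$. By (8), with probability tending to one,

$$\frac{\log I_n(q,\beta)}{\log n}\ge-1+q\gamma_0\big(\kappa(\beta,t)-C\sqrt\delta\big)-o(1).$$

Since $\delta$ is arbitrary, the lower bound follows.

**Step 3**

By (a), we may assume $q\gamma_0\kappa(\beta)\ge1$. Fix $\eta\in(0,1)$, an admissible $\gamma_+$, and $0<\gamma<1/(q\kappa(\beta))\le1$. Cut the cubes into equal cells of sensor diameter at most $\delta$, where $\delta\le\delta_0$ and $\delta^2\le1/(4q)$.

Given the draws, call a cell *active* if $\operatorname{Var}z(\theta)>1/(2q)$ somewhere in it. By (3), the inactive cells together contribute at most $\sqrt2$ to the conditional mean of $I_n$.

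We first count the active cells. Since $B-B^2\preceq T$, for $\theta$ in a cube $Q$ we have

$$\operatorname{Var}z(\theta)\le\sigma^{-2}\sum_jk(X_j-\theta)^2\le\frac c{\sigma^2}\sum_j\sup_{\theta'\in Q}|k(X_j-\theta')|.$$

So a cell in $Q$ is active with probability at most $\min\{1,CnM(Q)\}\le(CnM(Q))^{\gamma_+}$. By Lemma C.3(i), there are $O_p(n^{\gamma_+})$ active cells.

We next bound their masses. At most $n$ cells have mass at least $n^{\eta-1}$. By Chernoff's bound, with probability at least $1-ne^{-n^\eta/8}$ each of them contains at least $n^\eta/2$ draws. On these cells, (1) then gives

$$\operatorname{Var}z\le K\le\delta^2+2\sigma^2n^{-\eta}\le\frac1{2q}$$

for large $n$. Hence, with probability tending to one, every active cell has mass below $n^{\eta-1}$.

Apply Lemma C.2 to the active cells, conditionally on the draws. Subadditivity and Markov's inequality give

$$I_n(q,\beta)=O_p\big(1+n^{\gamma_+/\gamma+\eta-1}\big).$$

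Letting $\gamma_+\to\gamma_0$, $\gamma\to1/(q\kappa(\beta))$ and $\eta\to0$ proves the upper bound. ■

### C.2 Proofs of Theorems 3.1, 3.2 and 4.1

*Proof.* Overview: in each model we bound $W_n(\alpha)$ above and below by integrals of the form $I_n$, and apply Proposition 3.1. Assumption 3.3 implies Assumption 3.2, and it implies Assumption 3.1 by the strong law of large numbers.

**Step 1: no offset**

The quantities $r$, $b$ and $K$ are uniformly bounded, and $p_*/p$ is bounded above and away from zero. Terms linear in $z$ can be absorbed into an arbitrarily small multiple of $z^2$ plus a constant. So (4) gives, for any $0<q_-<\alpha-1<q_+$,

$$C^{-1}I_n(q_-,\beta)\le W_n(\alpha)\le C\,I_n(q_+,\beta).\tag{10}$$

By Proposition 3.1(a), $W_n(\alpha')=O_p(1)$ for every $1<\alpha'<\alpha_*$. Lemma C.1 now gives the first claim of Theorem 3.1.

For the second claim, note that $\rho_n^{-1}\le1/l_*$ is uniformly bounded. Therefore

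$$\int p_n^\alpha p_*^{1-\alpha}=(Z/Z_n)^\alpha\int p_*\rho_n^{-\alpha}\xrightarrow{p}1.$$

This settles $\alpha>1$, and monotonicity settles $\alpha=1$.

For Theorem 3.2, combine (5), (10) and Proposition 3.1(b), and let $q_\pm\to\alpha-1$. Along $\mathbb S$,

$$\gamma_0\kappa(\beta,c/\sigma^2)-\frac1{\alpha-1}-o_p(1)\le\frac{\mathrm R_\alpha[p_*\|p_n]}{\log n}\le\Big(\gamma_0\kappa(\beta)-\frac1{\alpha-1}\Big)_++o_p(1).$$

The two sides agree when $c/\sigma^2=\sqrt{1+\beta c}$ and $\alpha\ge\alpha_*$. The left side gives the claim for general $\sigma^2$.

**Step 2: unknown offset**

Now $r=y-\tau-L_\theta(f_*)$ may be unbounded. Put $s=1+\beta K$ and $s_\alpha=1+\alpha\beta K$. Completing the square in $r$ gives

$$l_*\rho_n^{\alpha-1}=\frac{s^{(\alpha-1)/2}}{\sqrt{2\pi}}\exp\Big(\frac{\alpha(\alpha-1)e^2}{2s_\alpha}-\frac{s_\alpha}{2s}\Big(r-\frac{(\alpha-1)e}{s_\alpha}\Big)^2\Big).$$

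Dropping the last square shows that $W_n(\alpha)\le C\,I_n(q_+,\alpha\beta)$ for every $q_+>\alpha(\alpha-1)$. Part (a) of Theorem 4.1 follows from Proposition 3.1(a) and Lemma C.1.

For part (b), fix $\theta$ and integrate $\tau$ only over the interval of length 2 on which $|r-(\alpha-1)e/s_\alpha|\le1$. There $|\tau|\le C(1+|e|)$, so the prior density of $\tau$ is at least $\exp(-C(1+|e|))$. Also $s_\alpha/s\le\alpha$. Absorbing linear terms as before gives

$$W_n(\alpha)\ge C^{-1}I_n(q_-,\alpha\beta)\qquad\text{for }0<q_-<\alpha(\alpha-1).$$

Apply (5) and Proposition 3.1(b), with $\alpha\beta$ in place of $\beta$, and let $q_\pm\to\alpha(\alpha-1)$. ■

### C.3 Proof of Theorem 4.2

*Proof.* Overview: Step 1 computes $\mathbb E\rho_n$ and bounds it by a projection argument. Steps 2 and 3 prove (b) and (c) by dominated convergence.

**Step 1**

Apply (3) to $r+e\sim\mathcal N(r+b,K-\tilde K)$ with $S=I+K$. This gives

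$$\mathbb E\rho_n=\frac{\det(I+K)}{\det(I+\tilde K)^{1/2}}\exp\Big(\tfrac12(r+b)^T(I+\tilde K)^{-1}(r+b)-\tfrac12|r|^2\Big).\tag{11}$$

Define $A_1,A_2:\mathbb R^N\oplus H\to\mathbb R^N$ by $A_1(x,f)=x+L_\theta f$ and $A_2(x,f)=x+L_\theta Bf$. Then

$$A_1A_1^*=I+L_\theta L_\theta^*,\qquad A_1A_2^*=I+K,\qquad A_2A_2^*=I+\tilde K.$$

The operator $\Pi=A_2^*(A_2A_2^*)^{-1}A_2$ is an orthogonal projection. Since $r+b=A_2(r,f_*)$,

$$(r+b)^T(I+\tilde K)^{-1}(r+b)=\|\Pi(r,f_*)\|^2\le|r|^2+\|f_*\|^2.$$

Taking determinants in $A_1\Pi A_1^*\preceq A_1A_1^*$ gives $\det(I+K)^2/\det(I+\tilde K)\le G^2$. Substituting both bounds in (11) proves (a).

**Step 2a**

Let $1<\alpha\le2$ and fix $\theta$. By Lemma C.1 and (11), $\rho_n\xrightarrow{p}1$ and $\mathbb E\rho_n\to1$. Scheffé's lemma then gives

$$\mathbb E|\rho_n^{\alpha-1}-1|\le\mathbb E|\rho_n-1|\to0.$$

By Jensen's inequality and (a), the left side is at most $1+CG^{\alpha-1}$. Since $p_*\le Cp$, dominated convergence gives $\mathbb E|W_n(\alpha)-1|\to0$. Now use (5).

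For $\alpha=1$, we have $\mathrm{KL}[p_*\|p_n]=\int p_*\log\rho_n+\log(Z_n/Z)$. By (4) and Lemma C.1, $\mathbb E|\log\rho_n|\to0$ for each $\theta$. By (2),

$$\mathbb E|\log\rho_n|\le\log G+\tfrac32|r|^2+\mathbb E\,e^T(I+K)^{-1}e\le\log G+\tfrac32|r|^2+C.$$

Since $p_*|r|^2\le Cp$, dominated convergence applies again.

**Step 2b**

If $V=0$ and $f_*=0$, then $l_*$ is constant and $p_*=p$. For fixed $n$ we have $B\succeq(1+\|T\|)^{-1}I$, so

$$I+K\succeq(1+\|T\|)^{-1}(I+L_\theta L_\theta^*).$$

By (4), $\rho_n\ge c_nG$ for some $c_n>0$ that does not depend on $\theta$. This proves the converse in (b).

**Step 3**

We have

$$\mathrm{KL}[p_n\|p_*]=-\frac1{Z_n}\int l_n\log\rho_n\,\mathrm dP-\log\frac{Z_n}Z.$$

Put $G_n=\det(I+K)^{1/2}\ge(1+\|K\|)^{1/2}$ and $u=(r+e)^T(I+K)^{-1}(r+e)$. Then $l_n\le G_n^{-1}\exp(-u/2)$. Using $\tfrac12|r|^2\le|r+e|^2+|e|^2$ in (4), we get

$$|\log\rho_n|\le\log G_n+u/2+(1+\|K\|)u+|e|^2.$$

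The functions $G_n^{-1}\log G_n$ and $u\exp(-u/2)$ are bounded, and $\mathbb E|e|^2\le C\|K\|$ by (2). Therefore

$$\mathbb E\big[l_n|\log\rho_n|\big]\le C(1+\|K\|)^{1/2}\le C(1+\|L_\theta\|).$$

The left side tends to zero for each $\theta$, because $l_n\le1$ and $\mathbb E|\log\rho_n|\to0$. Dominated convergence proves the sufficiency in (c).

In the unknown-gain model, fix the data. Then $m_n(\theta)=\theta m_0$ and $K_n(\theta)=\theta^2K_0$ with $K_0>0$, so $l_n\asymp(1+|\theta|)^{-1}$. Also $-\log\rho_n\sim\theta^2f_*(x_0)^2/2$ as $|\theta|\to\infty$. Hence $\mathrm{KL}[p_n\|p_*]$ is finite exactly when $\int|\theta|\,\mathrm dP<\infty$. ■
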